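# Exact Base Packing with Nearly Linearly Many Queries in Matroids of Low Rank

Claude

*Autonomous unpublished manuscript*

## Abstract

Random sampling can approximate the packing number of a matroid at a cost that, apart from a linear term and logarithmic factors, depends only on the rank and the accuracy. We show that a bound of the same shape holds for the exact problem.

Suppose a matroid with $m$ elements, rank $r\ge 2$ and integer capacities at most $U$ is given by an independence oracle. We find a maximum packing of bases, and a certificate of its optimality, with

$$O\big(m\log r\,\log(rU)+r^8\log^6(mU)\big)$$

expected queries and polynomial additional work. The same bound holds for $k$-fold matroid union and for finding a sparsest quotient. It also holds for testing membership in the matroid polytope, with $U$ the common denominator of the point. The bound is nearly linear when $m\ge r^8$ and the capacities are polynomially bounded. It gives no improvement when the rank is comparable to the size.

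Our algorithm samples the independent sets of a nearly optimal packing, and uses the sample to identify half of them that belong to an exactly optimal one.

## 1 Introduction

A random sample describes a large problem only approximately. The usual way to recover an exact answer is to repair an approximate one, and the repair can cost far more than the approximation did.

Matroid base packing illustrates this. Karger [Kar98] combined sampling with greedy sparsification to estimate the packing number $k$ of an $m$-element, rank-$r$ matroid within a factor $1\pm\epsilon$, using $O(m+r^3\log^{O(1)}(kr)/\epsilon^5)$ oracle calls. His exact algorithm, which repairs by augmenting paths, needs $O(m+r^3k^{5/2}\log^{3/2}kr)$ calls. Since $k$ can be as large as $m/r$, only the first bound separates the size of the matroid from its rank. Later algorithms have smaller exponents, but they still pay a polynomial factor for each element they pack.

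We show that the exact problem has the same separation. Each element costs only a polylogarithmic number of queries. Up to logarithms, all other queries are charged to the rank.

### 1.1 Results

Let $M$ be a matroid on a set $E$ of $m$ elements, with rank $r\ge2$. Each element $e$ has an integer capacity $0\le u(e)\le U$, where $U\ge1$.

A *$k$-packing* is a sequence of $k$ independent sets, called *bins*, in which each element $e$ appears at most $u(e)$ times. Its *size* is the sum of the cardinalities of its bins. Finding a $k$-packing of maximum size is the *$k$-fold union problem*. The *packing number* $P(u)$ is the largest $k$ for which some $k$-packing consists of bases.

**Theorem 1.1.** *Given an independence oracle for $M$, each of the following can be found by a Las Vegas algorithm that makes*

$$O\big(m\log r\,\log(rU)+r^8\log^6(mU)\big)$$

*queries in expectation:*

*(A) a $k$-packing of maximum size, for a given $k$;*

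*(B) a packing of $P(u)$ bases.*

*In both cases the algorithm also returns a flat that certifies optimality. Its other work takes expected time polynomial in the length of the input.*

For unit capacities the bound is $O(m\log^2r+r^8\log^6m)$. In Section 6 we apply the theorem to sparsest quotients, to the matroid polytope, and to packings of minimum cost.

The additive term is large, and it limits the range in which the theorem is useful. For unit capacities we improve on published bounds only when the packing has more than about $r^7$ elements. In particular, the theorem says nothing new about simple graphs.

### 1.2 The Approach

We never augment a large packing. Instead we decide which of its bins are already correct.

We start from the greedy packing of [Kar98], built in random order. After sparsification, and with unit capacities, it misses the optimum by only $\tilde O(r\sqrt k)$ elements (Section 2).

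A bin is *tight* for a flat if it contains a basis of that flat. A set of bins can be fixed for good if each flat is either tight for all of them or fails to be tight for many of the other bins. There are exponentially many flats to consider. However, the flats that are tight for a family of bins form a distributive lattice, and at most $r^2+1$ of the bins determine this lattice. Checking another bin against the whole lattice takes $O(\log r)$ queries per element (Section 3).

It follows that a suitable lattice can be learned from a sample of $\tilde O(r^3)$ bins. One pass over the elements then identifies half of the bins as safe to fix (Section 4). We discard the arrangement of the remaining elements and start again (Section 5).

### 1.3 Related work

Edmonds [Edm65] characterized the packing number, and Cunningham [Cun86] applied blocking flows to matroid partition. The closest work to ours is that of Karger [Kar98] and Quanrud [Qua24].

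Write $\nu\le kr$ for the maximum size of a $k$-packing. Quanrud solves the $k$-fold union problem with $O(m+\nu r\log(kr))$ independence queries, and also with $\tilde O(m+(kr)^{3/2})$. Blikstad, Mukhopadhyay, Nanongkai and Tu [BMNT23] and Terao [Ter23] obtain bounds of the second kind with rank oracles. For unit capacities and $m=kr\ge r^8\log^6m$, the best of these bounds is $O(mr\log m)$, while ours is $O(m\log^2r)$.

With general capacities, these bounds depend polynomially on $k$. Cunningham [Cun84] gave a strongly polynomial test for membership in the matroid polytope, and Narayanan [Nar95] gave one with $O(m^3r^2)$ queries. The optimum value can also be found by general submodular minimization, with a nearly quadratic number of rank evaluations [LSW15]. The nearly linear algorithms that we know of for capacitated matroids [Kar98, CQ17, Qua24] are approximate.

More is known for special classes. Exact spanning tree packing has recently been solved in almost linear time [ATP26], and linear matroids admit algebraic algorithms [CKL13].

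Several of our ingredients have precedents.

- Greedy packings and Lemma 2.2 are from [Kar98], which builds on the certificates of Nagamochi and Ibaraki [NI92]. See also [Qua24]. We need a version that preserves dual solutions.
- The benefit of random order under large capacities is familiar from online allocation [MPX06, DH09].
- The description of a distributive lattice by implications goes back to Birkhoff [Bir37].
- Solving a sample and then counting its violators is the method of Clarkson [Cla95] and of [KKT95]. We count violators by a compression argument in the style of Littlestone and Warmuth [LW86].

### 1.4 Preliminaries and Definitions

Logarithms written $\log$ are binary, and $\tilde O$ hides factors polylogarithmic in $mU$. We delete loops at the outset. Throughout,

$$L=\lceil\log(4mU)\rceil,\qquad d=r^2+1 .$$

#### 1.4.1 Flats and Duality

We write $\operatorname{rk}$ and $\operatorname{cl}$ for rank and closure. A *flat* is a closed set. We store a flat by one of its bases, so membership in it takes one query.

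Capacities will decrease as the algorithm runs, but flats are always flats of the original matroid. There are at most $(m+1)^r\le e^{rL}$ of them.

Let $\nu_k(u)$ be the maximum size of a $k$-packing, and put

$$f_k(F;u)=k\operatorname{rk}F+u(E\setminus F).$$

Applying the matroid union theorem to $u(e)$ parallel copies of each element gives the following.

**Theorem 1.2** (Edmonds, Nash-Williams; see [Sch03, Chapter 42]). *$\nu_k(u)=\min_F f_k(F;u)$, where $F$ ranges over flats.*

We call a flat that attains the minimum a *minimizer* for $(k,u)$. We solve small instances with the following algorithm.

**Theorem 1.3** (Quanrud [Qua24, Theorem 3.6]). *If $n$ elements have positive capacity, then a maximum $k$-packing and a minimizer can be found deterministically with $O(n+\nu_k(u)\,r\log(kr))$ independence queries, in time polynomial in $n$ and $k$.*

We store a sequence of bins as a list of runs, each consisting of a set and a multiplicity.

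#### 1.4.2 Tail Bounds

Let $X$ be a sum of independent random variables with values in $[0,a]$, and let $\mu=\mathbb E X$. We use the Chernoff bounds [MR95]

$$\Pr[X\le\mu/2]\le e^{-\mu/(8a)},\qquad \Pr[X\ge2\mu']\le e^{-\mu'/(3a)}\quad\text{for }\mu'\ge\mu .$$

We also use Hoeffding's inequality [Hoe63]: the average of $n$ independent indicator variables falls $\eta$ or more below its mean with probability at most $e^{-2n\eta^2}$.

## 2 Greedy Packings

We begin by producing a packing that is nearly optimal. Regard an element $e$ as $u(e)$ parallel copies. Start with an infinite sequence of empty bins $B_1,B_2,\ldots$, and put each copy in turn into the first bin that does not span it. The result is a *greedy packing*.

We insert copies in *pieces*. A piece $(e,a)$ consists of $a$ copies of $e$, inserted consecutively.

**Lemma 2.1.** *At all times $\operatorname{cl}B_1\supseteq\operatorname{cl}B_2\supseteq\cdots$. If exactly $h$ bins span $e$, then the piece $(e,a)$ goes into bins $h+1,\ldots,h+a$. Inserting a piece takes $O(\log r)$ queries.*

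*Proof.* Suppose the closures are nested. Then the bins that span $e$ are the first $h$, and the next copy goes into $B_{h+1}$. If $h\ge1$, then $B_h$ spans both $e$ and $B_{h+1}$, so the closures remain nested. Now exactly $h+1$ bins span $e$, and the first two claims follow by induction.

Nested flats of equal rank are equal, so there are at most $r+1$ distinct closures. We find $h$ by binary search among them. □

Each piece creates at most two new runs, so the representation stays small even when capacities are large.

### 2.1 Sparsification

The first use of a greedy packing is to reduce the total capacity. We follow the deficit argument of [Kar98, Lemma 5.2], keeping one extra bin to control the minimizers.

**Lemma 2.2.** *Let $K\ge1$ and $J=\lceil K\ln r\rceil+K+1$. Let $u'$ count the copies in the first $J$ bins of a greedy packing of $u$. Then*

$$u'(E)\le Kr(\ln r+3)\le 2KrL .$$

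*For every $1\le k\le K$, we have $\nu_k(u')=\nu_k(u)$, and every minimizer for $(k,u')$ is a minimizer for $(k,u)$.*

*Proof.* The first claim holds because a bin has at most $r$ elements. Fix $k$ and a flat $F$, and define

$$\delta_j=\nu_k(u)-k\operatorname{rk}F-\sum_{i\le j}|B_i\setminus F| .$$

Let $G=\operatorname{cl}(F\cup B_j)$. All bins from $B_j$ onward lie in $G$. Therefore

$$\nu_k(u)\le f_k(G;u)\le k\operatorname{rk}F+k|B_j\setminus F|+\sum_{i<j}|B_i\setminus F| ,$$

which says that $|B_j\setminus F|\ge\delta_{j-1}/k$.

So while the integer $\delta_j$ is positive, each step multiplies it by at most $1-1/k$ and decreases it by at least one. Since $\delta_0\le kr$, it is at most $k$ after $\lceil k\ln r\rceil$ steps and at most zero after $k$ more. Thus $\delta_{J-1}\le0$, and

$$f_k(F;u')\ge\nu_k(u)+|B_J\setminus F| .$$

Together with $u'\le u$, this proves $\nu_k(u')=\nu_k(u)$.

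If $F$ is a minimizer for $(k,u')$, the same inequality forces $B_J\subseteq F$. Then $F$ contains every discarded copy, so $f_k(F;u)=f_k(F;u')$. □

### 2.2 Random Order

In an arbitrary order, the first $k$ bins can miss the optimum by a constant factor. A random order does much better.

The intuition is as follows. Let the pieces arrive during a unit interval of time, and watch the first $kt$ bins at time $t$. Let $F$ be the closure of the last bin being watched. The contents of the watched bins grow at rate $k\operatorname{rk}F$ because new bins come into view. They also grow at rate about $u(E\setminus F)$ because new copies arrive. By Theorem 1.2, these two rates add up to at least $\nu_k(u)$.

**Lemma 2.3.** *Suppose $u(E)\le N$. Divide the copies into pieces of size at most $c$, and insert the pieces in uniformly random order. For every $k\ge1$,*

$$\mathbb E\Big[\nu_k(u)-\sum_{j\le k}|B_j|\Big]\le 2r\sqrt{kc}+rc+\sqrt{8cNrL}.$$

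*Proof.* Give each piece $p=(e_p,a_p)$ an independent arrival time $\tau_p$, uniform in $[0,1]$. Let $u_t$ be the capacity vector of the pieces that arrive after time $t$. Put

$$\Delta_t=\max_F\Big(u(E\setminus F)-\frac{u_t(E\setminus F)}{1-t}\Big).$$

We first bound $\Delta_t$. For a fixed flat $F$, the variable $X=u_t(E\setminus F)/(1-t)$ has mean $u(E\setminus F)$. It is a sum of independent nonnegative variables whose second moments total at most $v=cN/(1-t)$. Since $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have

$$\mathbb E\,e^{\theta(\mathbb EX-X)}\le e^{\theta^2v/2}\qquad\text{for all }\theta>0 .$$

Summing over flats and applying Jensen's inequality gives $\mathbb E\Delta_t\le rL/\theta+\theta v/2$. The best choice of $\theta$ yields $\mathbb E\Delta_t\le\sqrt{2vrL}$, and hence

$$\int_0^1\mathbb E\Delta_t\,dt\le\sqrt{8cNrL}. \tag{1}$$

For real $y>0$, let $\rho(y,t)$ be the size of bin $\lceil y\rceil$ just before time $t$. Fix an offset $z>c$, and define

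$$\phi(t)=\int_0^{z+kt}\rho(y,t)\,dy .$$

Then $\phi(0)=0$. Between arrivals, $\phi$ grows at rate $k\rho(z+kt,t)$. At an arrival it cannot decrease.

Let $F(t)$ be the closure of bin $j=\lceil z+kt-c\rceil$ just before time $t$. Suppose piece $p$ arrives at time $t$ and $e_p\notin F(t)$. By Lemma 2.1, its copies go into bins numbered at most $j-1+c<z+kt$. So $\phi$ jumps by $a_p$.

The bins just before time $t$ have the same distribution given $\tau_p=t$ as given $\tau_p>t$. The expected sum of the jumps is therefore at least

$$\sum_p a_p\int_0^1\Pr[e_p\notin F(t)\mid\tau_p>t]\,dt=\int_0^1\mathbb E\,\frac{u_t(E\setminus F(t))}{1-t}\,dt .$$

By Theorem 1.2 and the definition of $\Delta_t$, the fraction on the right is at least

$$\nu_k(u)-k\rho(z+kt-c,t)-\Delta_t .$$

Adding the growth between arrivals and using (1), we obtain

$$\mathbb E\phi(1)\ge\nu_k(u)-\sqrt{8cNrL}-k\int_0^1\mathbb E\big[\rho(z+kt-c,t)-\rho(z+kt,t)\big]\,dt . \tag{2}$$

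Now average (2) over $z\in(c,c+S]$, where $S=\sqrt{kc}$. For fixed $t$, the integral over $z$ of the bracketed difference is

$$\int_{kt}^{kt+c}\rho(y,t)\,dy-\int_{kt+S}^{kt+S+c}\rho(y,t)\,dy\le cr .$$

So the last term of (2) costs at most $kcr/S$ on average. Finally, $\phi(1)\le\sum_{j\le k}|B_j|+(c+S)r$ for each of these offsets. The lemma follows. □

**Corollary 2.4.** *If $u(E)\le2KrL$ and $k,c\le K$, then the expectation in Lemma 2.3 is at most $5rL\sqrt{Kc}$.*

*Proof.* The bound of the lemma is at most $(3+4L)\,r\sqrt{Kc}$, and $L\ge3$. □

## 3 Tight Flats

We now ask which bins of a nearly optimal packing can be kept.

**Definition 3.1.** The *slack* of an independent set $I$ at a flat $F$ is $\sigma(I,F)=\operatorname{rk}F-|I\cap F|$. We say that $I$ and $F$ are *tight* for each other if the slack is zero, and *loose* otherwise.

Slack is never negative, and it is zero exactly when $F=\operatorname{cl}(I\cap F)$.

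### 3.1 Retiring Bins

To *retire* a set of bins is to commit them to the output and subtract their elements from the capacities. The *gap* of a $k$-packing is $\nu_k(u)$ minus its size.

**Lemma 3.2.** *Let $I_1,\ldots,I_k$ be a $k$-packing with gap $g$, and let $Z\subseteq\{1,\ldots,k\}$. Suppose that every flat is either*

1. *tight for all bins in $Z$, or*
2. *loose for more than $g$ bins outside $Z$.*

*Let $u'$ be the capacities left after retiring $Z$, and let $k'=k-|Z|$. Then*

$$\nu_{k'}(u')+\sum_{i\in Z}|I_i|=\nu_k(u),$$

*and every minimizer for $(k',u')$ is a minimizer for $(k,u)$.*

*Proof.* Let $w\ge0$ be the capacity that the whole packing leaves unused. Expanding the definitions gives, for every flat $F$,

$$f_k(F;u)=\sum_{i\le k}|I_i|+\sum_{i\le k}\sigma(I_i,F)+w(E\setminus F),$$

$$f_{k'}(F;u')+\sum_{i\in Z}|I_i|=\sum_{i\le k}|I_i|+\sum_{i\notin Z}\sigma(I_i,F)+w(E\setminus F). \tag{3}$$

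For a flat of the first kind, (3) equals $f_k(F;u)$, which is at least $\nu_k(u)$. For a flat of the second kind, (3) exceeds $\sum_i|I_i|+g=\nu_k(u)$. By Theorem 1.2,

$$\nu_{k'}(u')+\sum_{i\in Z}|I_i|\ge\nu_k(u).$$

The reverse inequality holds because the retired bins extend any $k'$-packing of $u'$ to a $k$-packing of $u$.

At a minimizer for $(k',u')$, the value of (3) is therefore exactly $\nu_k(u)$. Such a flat must be of the first kind, so it is also a minimizer for $(k,u)$. □

### 3.2 The Lattice of a Family of Bins

The hypothesis of Lemma 3.2 involves every flat. To establish it cheaply, we need a compact description of the tight ones.

**Definition 3.3.** For a nonempty family $\mathcal I$ of independent sets, $\mathcal L(\mathcal I)$ is the set of flats that are tight for every member of $\mathcal I$. An independent set *conforms* to $\mathcal L(\mathcal I)$ if it is tight for all of these flats.

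If an independent set $I$ spans an element, then a unique minimal subset of $I$ spans it. Consequently $\operatorname{cl}X\cap\operatorname{cl}Y=\operatorname{cl}(X\cap Y)$ for $X,Y\subseteq I$. The flats tight for $I$ are exactly the closures of subsets of $I$. They are therefore closed under intersection and under taking the closure of a union. The same is then true of $\mathcal L(\mathcal I)$.

Fix a member $B\in\mathcal I$. We identify $\mathcal L(\mathcal I)$ with

$$\mathcal D=\{X\subseteq B:\operatorname{cl}X\in\mathcal L(\mathcal I)\}.$$

This family contains $\emptyset$ and is closed under union and intersection.

**Lemma 3.4.** *A description of $\mathcal D$ by a directed graph can be built with $O(r^2)$ queries per member of $\mathcal I$, adding the members one at a time.*

*Proof.* The nodes are the elements of $B$, a separate copy of each other member $I$, and a special node $\bot$. For each such $I$, draw arcs from each element of $B$ to the minimal subset of $I$ that spans it. Likewise draw arcs from each element of $I$ to the minimal subset of $B$ that spans it. If an element is not spanned, draw an arc from it to $\bot$ instead. This takes $O(r)$ queries per element.

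We claim that $X\in\mathcal D$ if and only if no path leads from $X$ to $\bot$ or to $B\setminus X$.

Suppose $F=\operatorname{cl}X$ is tight for every member. Then all arcs from elements of $F$ lead to elements of $F$, and $B\cap F=X$. So there is no such path.

Conversely, suppose there is no such path. Then the reachable part of each $I$ spans $X$ and is spanned by $X$. It is thus a basis of $\operatorname{cl}X$. □

**Lemma 3.5.** *Given this graph, we can label any element with $O(\log r)$ queries, in such a way that the labels of the elements of an independent set determine whether it conforms to $\mathcal L(\mathcal I)$.*

*Proof.* Take a maximal chain $\emptyset=X_0\subset X_1\subset\cdots\subset X_\ell$ in $\mathcal D$, and put $D_j=X_j\setminus X_{j-1}$.

By maximality, $X_\ell$ contains every member of $\mathcal D$. Also, each member $Y$ contains all or none of $D_j$, since otherwise $X_{j-1}\cup(Y\cap X_j)$ would refine the chain. So every member is a union of sets $D_j$.

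Let $Y_j\subseteq X_j$ be the smallest member containing $D_j$. The chain and the sets $Y_j$ can be read from the strong components of the graph without further queries.

Give an element the label $j$ if it lies in $\operatorname{cl}Y_j\setminus\operatorname{cl}X_{j-1}$. Leave it unlabeled if there is no such $j$. The only possible label is the first $j$ for which $X_j$ spans the element. We find this $j$ by binary search and test it with one more query.

We claim that an independent set $I$ conforms if and only if it has exactly $|D_j|$ elements of label $j$, for every $j$.

Suppose it has these counts, and let $Y\in\mathcal D$. Whenever $D_j\subseteq Y$ we have $Y_j\subseteq Y$, so all elements of label $j$ lie in $\operatorname{cl}Y$. Hence $|I\cap\operatorname{cl}Y|\ge|Y|$, and $I$ is tight for $\operatorname{cl}Y$.

Conversely, suppose $I$ conforms. Then it has exactly $|D_j|$ elements in $\operatorname{cl}X_j\setminus\operatorname{cl}X_{j-1}$. The set

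$$(I\cap\operatorname{cl}X_{j-1})\cup(I\cap\operatorname{cl}Y_j)$$

spans $X_{j-1}\cup Y_j=X_j$. Since $I$ is independent, this set is all of $I\cap\operatorname{cl}X_j$. So those $|D_j|$ elements all have label $j$. □

**Lemma 3.6.** *Any nonempty list $\mathcal I$ of $s$ independent sets has a nonempty sublist $\mathcal I'$ of at most $d=r^2+1$ sets with $\mathcal L(\mathcal I')=\mathcal L(\mathcal I)$. Such a sublist can be found with $O(sr\log r+r^4)$ queries.*

*Proof.* Select the first set, and use it as $B$. Scan the other sets, selecting each one that does not conform to the lattice of those already selected. The lattice only shrinks, so every set conforms at the end.

To count the selections, consider the following $r^2$ statements about $\mathcal D$:

- for each $x\in B$, "no member contains $x$";
- for each ordered pair of distinct $x,y\in B$, "every member containing $x$ contains $y$."

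The true statements determine $\mathcal D$. Indeed, $X\in\mathcal D$ exactly when each $x\in X$ lies in some member and the smallest such member is a subset of $X$.

Each selection after the first strictly shrinks $\mathcal D$. All true statements remain true, so at least one more becomes true. There are therefore at most $r^2$ such selections. The query bound follows from Lemmas 3.4 and 3.5. □

We call $\mathcal I'$ a *defining sublist* of $\mathcal I$.

## 4 Sampling the Bins

To apply Lemma 3.2, we want a lattice with two properties. Most bins should conform to it. In addition, every flat outside it should be loose for many bins. We can then hold back a random portion of the bins and retire all the other conforming ones.

The lattice of a random sample has the first property. It may lack the second, because one unusual bin in the sample can exclude a flat that is tight for almost all the others. We remove this effect by repeatedly peeling defining sublists off the sample. Set

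$$\lambda=512\,rL,\qquad s=8\lambda d .$$

> **Algorithm** `Select`$(I_1,\ldots,I_b)$
>
> **Input:** A sequence of $b\ge s$ independent sets.
>
> **Output:** A set $Z\subseteq\{1,\ldots,b\}$.
>
> 1. Draw $s$ bins independently and uniformly.
> 2. Repeat $\lambda$ times: find a defining sublist of the remaining draws and remove it.
> 3. Let $\mathcal L$ be the lattice of the draws that remain. Find a defining sublist for it.
> 4. Cut $1,\ldots,b$ into intervals of length $\lfloor b/s\rfloor$, the last possibly shorter. *Reserve* each interval independently with probability $1/8$.
> 5. Return the unreserved bins that conform to $\mathcal L$.

Figure 1: `Select`

Step 2 removes at most $\lambda d=s/8$ draws, so the procedure is well defined.

**Theorem 4.1.** *If the bins contain $n$ distinct elements, then `Select` makes $O(n\log r+r^5L^3)$ queries. With probability at least $1-1/(100L)$, both of the following hold:*

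- *$|Z|\ge b/2$;*
- *every flat is either tight for all bins in $Z$, or loose for at least $b/(256d)$ bins outside $Z$.*

*Proof.* The $\lambda+1$ applications of Lemma 3.6 cost $O(\lambda(sr\log r+r^4))=O(r^5L^3)$ queries. In Step 5 we label each distinct element once, by Lemma 3.5. The labels decide conformity for all the bins.

For correctness, we show that each of four events fails with probability at most $e^{-3rL}$.

*(a) Every flat outside $\mathcal L$ is loose for at least $b/(16d)$ bins.*

Let $F\notin\mathcal L$. Then $F$ is loose for a draw that survives Step 2. That draw was present in every iteration, so $F$ lies outside the lattice of each removed sublist. Hence $F$ is loose for at least $\lambda$ draws.

On the other hand, fix a flat that is loose for fewer than $b/(16d)$ bins. In expectation it is loose for at most $\lambda/2$ draws. It is loose for $\lambda$ or more with probability at most $e^{-\lambda/6}$. A union bound over the at most $e^{rL}$ flats gives the claim.

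*(b) Every flat that is loose for at least $b/(16d)$ bins is loose for at least $b/(256d)$ reserved bins.*

The number of reserved loose bins has mean at least $b/(128d)$. It is a sum of independent terms, each at most $b/s$. So it falls below half its mean with probability at most $e^{-s/(1024d)}=e^{-4rL}$. Again take a union bound over flats.

*(c) At most $b/4$ bins are reserved.*

This fails with probability at most $e^{-s/24}$.

*(d) At most $b/4$ bins fail to conform to $\mathcal L$.*

Fix a nonempty set of at most $d$ positions in the sample, and condition on the bins drawn there. Suppose that more than $b/4$ bins fail to conform to the lattice they define.

Consider $7s/8$ of the other draws. Each fails to conform independently, with probability more than $1/4$. By Hoeffding's inequality, the probability that at most $s/8$ of them fail is at most

$$\exp\Big(-2\cdot\frac{7s}{8}\Big(\frac14-\frac17\Big)^2\Big)\le e^{-s/50}.$$

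The lattice $\mathcal L$ is defined by some such set of positions. Only the draws removed in Step 2 can fail to conform to it, and there are at most $s/8$ of these. So (d) fails with probability at most $s^de^{-s/50}$. This is less than $e^{-3rL}$, because $s/50>80\,rLd$ and $\ln s\le4rL$.

The total failure probability is at most $4e^{-3rL}\le1/(100L)$. Suppose all four events hold. Then (c) and (d) give $|Z|\ge b/2$. A flat in $\mathcal L$ is tight for all bins in $Z$. By (a) and (b), any other flat is loose for at least $b/(256d)$ reserved bins, and these lie outside $Z$. □

## 5 Combining Greedy Packing with Selection

We now prove Theorem 1.1. In task (A) we may assume $1\le k\le mU$. For larger $k$, each copy can have its own bin, and the empty flat is a certificate.

One algorithm handles both tasks. It maintains the current capacities $u$ and an integer $K$.

- In task (A), $K$ is the number of bins still to be filled. Initially $K=k$.
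- In task (B), $K$ is meant to be an upper bound on $P(u)+1$. Initially $K=mU$, which is valid because $P(u)\le mU/2$ and $mU\ge2$.

We stop reducing the problem when $K$ is at most

$$K_0=(2^{18}\,r\,d\,L^2)^2=O(r^6L^4).$$

> **Algorithm** `Pack`
>
> **while** $K>K_0$:
>
> 1. Sparsify $u$ by Lemma 2.2, inserting each element as a single piece.
> 2. Let $c=\lfloor K/K_0\rfloor$. Divide the copies of each element $e$ into $\lceil u(e)/c\rceil$ pieces of size at most $c$. Build a greedy packing $B_1,B_2,\ldots$ of the pieces in random order.
> 3. In task (A), let $b=K$. In task (B), let $b$ be the number of bins that are bases of $M$.
> 4. If $b\ge K/2$, let $Z=$ `Select`$(B_1,\ldots,B_b)$. Otherwise let $Z=\emptyset$. Retire $Z$.
> 5. In task (A), let $K'=K-|Z|$. In task (B), let $K'=b-|Z|+\lceil K/8\rceil$.
> 6. If $K'>3K/4$, abort. Otherwise set $K=K'$.
>
> Sparsify once more, and solve the remaining problem by Theorem 1.3. In task (B), use binary search to find the largest $k'\le K$ for which $k'$ bases can be packed, and take a minimizer for $k'+1$.
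>
> **return** the resulting bins together with the retired ones, and the minimizer $F$.

Figure 2: `Pack`

If $K$ reaches zero, the remaining problem has the empty solution and the minimizer $E$.

The output always respects the input capacities $u_0$. We check its optimality with $m$ more queries.

- In task (A), we check that its size equals $f_k(F;u_0)$.
- In task (B), if it consists of $p$ bases, we check that $f_{p+1}(F;u_0)<(p+1)r$.

If the check fails or the algorithm aborts, we start over. By Theorem 1.2, an accepted answer is always correct.

### 5.1 Probability of Success

**Lemma 5.1.** *A run of `Pack` is accepted with probability at least $9/10$.*

*Proof.* Call an iteration of the loop a *round*. There are at most $3L$ rounds.

The *targets* of a round are the values of $k$ that matter. In task (A) the only target is $K$. In task (B) the targets are $P$ and $P+1$, where $P=P(u)$. We prove by induction that, unless a specified bad event has occurred, the targets are at most $K$. Then Step 1 preserves their optimum values, and in particular it preserves $P$.

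The targets are determined before the random order of Step 2 is drawn. For a target $k$, let $g_k$ be the gap of $B_1,\ldots,B_k$, with $g_0=0$. Corollary 2.4 gives $\mathbb E g_k\le5rLK/\sqrt{K_0}$. By Markov's inequality,

$$\Pr\Big[g_k\ge\frac{K}{512d}\Big]\le\frac{2560\,rdL}{\sqrt{K_0}}\le\frac1{100L}.$$

Whenever `Select` is called we have $b\ge K_0/2\ge s$, so Theorem 4.1 applies. Call the round *good* if $g_k<K/(512d)$ for each target and the conclusions of that theorem hold for the call, if there is one. Given that all earlier rounds were good, a round is bad with probability at most $3/(100L)$. So all rounds are good with probability at least $9/10$.

Consider a good round. In task (B), the bins that are bases come first by Lemma 2.1, and $b\le P$. So in both tasks $b$ is at most every target. If `Select` is called, then

$$\frac{b}{256d}\ge\frac{K}{512d}>g_k ,$$

and Lemma 3.2 applies to every target $k$. If $Z=\emptyset$, it applies trivially. In either case $b-|Z|\le K/2$, so the round does not abort.

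In task (B), Lemma 3.2 for the target $P$ shows that the remaining capacities admit $P-|Z|$ bases. They cannot admit more. Each of $B_{b+1},\ldots,B_P$ has fewer than $r$ elements, so $P-b\le g_P$. Hence

$$P-|Z|+1\le b-|Z|+\frac{K}{512d}+1\le K' .$$

Thus in both tasks the targets decrease by exactly $|Z|$ and remain at most the new value of $K$. This completes the induction.

Now suppose all rounds are good. By Lemmas 2.2 and 3.2, an optimum of the final problem together with the retired bins is an optimum of the input. By the same lemmas, the final minimizer is a minimizer at every earlier stage. It is therefore a minimizer for $(k,u_0)$ in task (A), and for $(P(u_0)+1,u_0)$ in task (B). So the check succeeds. □

### 5.2 Number of Queries

**Lemma 5.2.** *Every run of `Pack` makes $O(m\log r\log(rU)+r^8L^6)$ queries.*

*Proof.* Number the rounds from zero. Let $n_i$ be the number of elements with positive capacity at the start of round $i$, counting the final sparsification as one more round.

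In round $i$ we have $K\le(3/4)^i\,mU$. Lemma 2.2 gives

$$n_{i+1}\le\min\big\{m,\ (3/4)^i\,mU\,r(\ln r+3)\big\}.$$

The second bound drops below $m$ after $O(\log(rU))$ rounds and then decreases geometrically. So $\sum_in_i=O(m\log(rU))$.

In round $i$, Step 1 inserts $n_i$ pieces. Since $c\ge K/(2K_0)$, Step 2 inserts at most

$$n_i+\frac{2KrL}{c}\le n_i+4K_0rL=n_i+O(r^7L^5)$$

pieces. Each piece costs $O(\log r)$ queries. Step 4 costs $O(n_i\log r+r^5L^3)$. Summing over $O(L)$ rounds gives the claimed bound for the loop.

After the final sparsification, at most $2K_0rL$ elements have positive capacity. A call to Theorem 1.3 then costs $O(K_0r^2L)=O(r^8L^5)$ queries. We make $O(L)$ such calls. □

Every list of runs that the algorithm builds has length polynomial in $m$ and $\log U$. All other operations, including the calls to Theorem 1.3 with $k\le K_0+1$, take polynomial time. By Lemma 5.1, the expected number of attempts is at most $10/9$. This completes the proof of Theorem 1.1.

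## 6 Applications

Write $Q(m,r,U)$ for the query bound of Theorem 1.1. All algorithms in this section are Las Vegas, and all query bounds are in expectation.

### 6.1 Sparsest Quotients

The *density* of the quotient by a flat $F\ne E$ is $u(E\setminus F)/(r-\operatorname{rk}F)$. The minimum density is the fractional packing number, also called the strength. Karger [Kar98] approximates it by sampling. We can compute it exactly.

**Corollary 6.1.** *For integer capacities at most $U$, a quotient of minimum density can be found with $O(Q(m,r,U))$ queries.*

*Proof.* Let $\gamma$ be the minimum density. Run task (B) with capacities $r^2u$. It finds $p\le r^2\gamma$ bases and a flat $F$ with

$$r^2u(E\setminus F)<(p+1)(r-\operatorname{rk}F).$$

So $F\neq E$, and the quotient by $F$ has density less than $\gamma+1/r^2$. Distinct fractions with denominators at most $r$ differ by at least $1/r^2$. Hence this density equals $\gamma$. □

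### 6.2 The Matroid Polytope

**Corollary 6.2.** *Let $x\in[0,1]^E$ have coordinates that are multiples of $1/U$. With $O(Q(m,r,U))$ queries, we can either express $x$ as a convex combination of incidence vectors of independent sets, or find a flat $F$ with $x(F)>\operatorname{rk}F$.*

*Proof.* Run task (A) with $u=Ux$ and $k=U$. If the packing uses all the capacity, then $x$ is the average of its bins. Otherwise the minimizer satisfies $U\operatorname{rk}F+u(E\setminus F)<u(E)$, which means $x(F)>\operatorname{rk}F$. □

### 6.3 Packings of Minimum Cost

Suppose each use of an element has a cost that depends on the element. Finding the cheapest $k$ disjoint bases generalizes both problems studied in [Kar98]. We use divide and conquer on the cost order, as Spencer and Mayr [SM84] did for vertex-weighted matching.

**Corollary 6.3.** *For integer capacities at most $U$, a cheapest $k$-packing among those of maximum size can be found with $O(Q(m,r,U)\log m)$ queries.*

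*Proof.* By Theorem 1.2, the usage vectors of $k$-packings are the integer points of the polymatroid

$$\{x:\ 0\le x\le u,\ \ x(S)\le k\operatorname{rk}S\ \text{ for all }S\subseteq E\}.$$

The greedy theorem for polymatroids [Edm70] says that an optimum is the lexicographically largest point $x$, taking elements in order of increasing cost. Moreover, $x(A)=\nu_k(u|_A)$ for every prefix $A$ of this order, where $u|_A$ is zero outside $A$.

We compute $x$ recursively. Some elements are marked *full*, meaning that $x(e)=u(e)$ is known. Moving them to the front of the order does not change $x$.

Let $A$ consist of the full elements and the cheaper half of the others. Find a minimizer $F$ for $(k,u|_A)$. Since $x(A)=k\operatorname{rk}F+u(A\setminus F)$, we have

$$x(F)=k\operatorname{rk}F,\qquad x=u\ \text{ on }A\setminus F,\qquad x=0\ \text{ on }F\setminus A .$$

The first equation implies that $x$ lies in the corresponding polymatroid for the direct sum of $M|F$ and $M/F$. That polymatroid is contained in the original one, so $x$ is also its lexicographically largest point. We may therefore solve the two minors separately. We mark $A\setminus F$ full and delete $F\setminus A$.

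Each minor has at most half of the unmarked elements, rounded up. When only one is left, a single call to task (A) determines its value. So the recursion has depth $O(\log m)$.

At each depth the minors have at most $m$ elements and rank at most $r$ in total. A query to a minor is simulated by one query to $M$, and minors of rank at most one need no search. Each depth therefore costs $O(Q(m,r,U))$. A final call with capacities $x$ produces the bins. □

## 7 Conclusion

In the independence oracle model, exact base packing costs a polylogarithmic number of queries per element, plus a term polynomial in the rank and in $\log(mU)$. Random order produces a nearly optimal solution, and a sample of that solution's bins reveals which of them need no repair.

The main open question is how small the additive term can be. Our exponent has three sources:

- the gap of about $r\sqrt k$ left by the greedy packing;
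- the $r^2$ bins needed to define a lattice, which together with the gap stop the reduction at $k\approx r^6$;
- the cost of about $kr^2$ for solving what remains.

Better exact algorithms for small $k$ would lower the exponent directly. Can it be brought down to $3$, matching the dependence on rank in Karger's approximation bound?

We also do not know whether randomness is necessary. Peeling defining sublists is deterministic, but we have no deterministic substitute of comparable cost for the random order in Lemma 2.3.
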